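\documentclass{amsart}

\usepackage{amssymb, amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Q}{{\mathbb Q}}
\renewcommand{\P}{{\mathbb P}}
\renewcommand{\O}{\Omega}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\lb}{\langle}
\newcommand{\rb}{\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Weights for the Kahane--Khintchine inequalities]
{The weights for the Kahane--Khintchine inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For $0<p<\infty$ we determine the weights for which the $L^p$-Khintchine
inequalities hold with coefficients in every Banach space. The upper estimate
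holds exactly when a random rescaling, with the matching change of density,
makes the Rademacher sequence subgaussian. It then persists in all quasi-Banach
spaces and all metric abelian groups. The main step is to write a bounded
centered subgaussian vector, whose coordinates are integers of a fixed parity,
as a sum of dependent Rademacher vectors whose number does not depend on the
dimension.
\end{abstract}

\maketitle

Throughout, $(r_n)_{n\geq1}$ are independent symmetric signs on
$(\O,\mathcal A,\P)$, and a \emph{Rademacher sum} is a finite sum
$\xi=\sum_n r_nx_n$. The $x_n$ lie in a real quasi-Banach space or in a
\emph{metric abelian group}. The latter is an abelian group with a translation
invariant metric $d$, and there $\|x\|:=d(x,0)$. For $w:\O\to\R$ put
\[
\|\xi\|_{p,w}=\big(\E\,|w|^p\|\xi\|^p\big)^{1/p},\qquad \|\xi\|_p=\|\xi\|_{p,1}.
\]
The Euclidean norm is denoted by $|\cdot|$. Let $B$ be the set of finitely
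supported real sequences $a$ with $|a|\leq1$, and let $\xi_a=\sum_n r_na_n$.
The weights for the vector-valued Khintchine inequalities can be described in
terms of these scalar sums.

\begin{theorem}\label{thm:main}
Let $0<p<\infty$ and let $w\in L^p(\O)$ be nonzero. The following assertions
about the estimate
\begin{equation}\label{eq:upper}
\|\xi\|_{p,w}\leq C\|\xi\|_p
\end{equation}
for Rademacher sums are equivalent.
\begin{enumerate}
\item[(a)] It holds in $c_0$ for some $C$.
\item[(b)] It holds in every quasi-Banach space, with $C$ depending on the space.
\item[(c)] It holds in all metric abelian groups, with a single $C$.
\item[(d)] There is a random variable $\sigma\geq1$ such that
\begin{equation}\label{eq:crit}
\sup_{a\in B}\ \E\Big(|w\sigma|^p\exp\big(\xi_a^2/\sigma^2\big)\Big)<\infty .
\end{equation}
\item[(e)] On an extension of $\O$ there is a nowhere vanishing $\tau$ with
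$w\tau\in L^p$ such that, under the probability $\Q$ proportional to
$|w\tau|^p\P$,
\[
r_n=\tau\,(u_n^1+\dots+u_n^{q_0})\quad\text{a.s.},\qquad n\geq1,
\]
where each sequence $(u^j_n)_{n\geq1}$ is i.i.d.\ uniform on $[-1,1]$ under
$\Q$. Here $q_0$ is a universal integer.
\end{enumerate}
Up to factors depending only on $p$, the best values of $C^p$ in {\rm(a)} and
{\rm(c)} equal the infimum over $\sigma$ of the supremum in \eqref{eq:crit}.

The opposite estimate
\begin{equation}\label{eq:lower}
\|\xi\|_p\leq C\|\xi\|_{p,w}
\end{equation}
holds in every quasi-Banach space, with $C$ depending on the space, if and only
if no $\xi_a$ with $a\in B\setminus\{0\}$ vanishes a.s.\ on $\{w\neq0\}$. If
$\P(w\neq0)>1/2$, then this is the case, and \eqref{eq:lower} holds in all
metric abelian groups as well.
\end{theorem}

Veraar \cite{Ver} obtained both estimates in normed spaces when $w\in L^q$ for
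some $q>p$ and $\P(w\neq0)>2/3$. He noted that $2/3$ can be lowered to about
$0.517$, and pointed to the difficulty of describing the weights in
\eqref{eq:upper}. For scalar coefficients they form the Rademacher
multiplicator space of $L^p$, which is not rearrangement invariant \cite{Curb}.
Astashkin and Curbera studied its largest rearrangement invariant subspace
\cite{AC05} and extended the scalar result of \cite{Ver} to rearrangement
invariant norms \cite{AC14}. Domination of one sequence by another in all Banach
spaces can be expressed through the existence of an operator, and subgaussian
sequences are dominated by Gaussian ones; see Pisier \cite{Pis}. We know of no
earlier scalar criterion which is both necessary and sufficient for (a). For
unweighted inequalities in groups see \cite{KR}. Theorem \ref{thm:main} does not
describe the scalar multiplicator space, see Remark \ref{rem:final}(2).

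Jensen's inequality is not available in (b) and (c). We replace it by an exact
representation. A \emph{Rademacher vector} is a random vector which is uniform
on $\{-1,1\}^n$, such as $r=(r_1,\dots,r_n)$. We say that a random vector $X$ in
$\R^n$ satisfies $S(K)$ if
\[
\max_i|X_i|\leq K\quad\text{and}\quad
\E e^{\lb a,X\rb}\leq e^{K^2|a|^2/2}\quad\text{for all }a\in\R^n .
\]
Such an $X$ is centered. By H\"older's inequality the constants $K$ add when
vectors are added, whatever their dependence. So a sum of $q$ Rademacher vectors
satisfies $S(q)$, and its coordinates are integers of the same parity as $q$. Up
to a constant there is no other restriction. In all statements of this kind the
probability space may be enlarged, and the summands may depend on each other.

\begin{theorem}\label{thm:sum}
There is a universal constant $C_1$ with the following property. Let $K\geq1$,
let $q\geq C_1K$ be an integer, and let $X$ be a random vector in $\Z^n$ which
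satisfies $S(K)$ and has $X_i\equiv q \pmod 2$ for all $i$. Then $X$ is a sum of
$q$ Rademacher vectors.
\end{theorem}

The passage to groups goes through the following geometric consequence.

\begin{theorem}\label{thm:convex}
There is a universal constant $C_2$ with the following property. For every
$A\subset\{0,1\}^n$ with more than $2^{n-1}$ elements there is a norm
$\|\cdot\|_A$ on $\R^n$ such that $\E\|r\|_A\leq C_2$ and every $z\in\Z^n$ is a
sum of at most $\|z\|_A$ elements of $A-A$.
\end{theorem}

A facet of the cube shows that $2^{n-1}$ elements are not enough. Theorems
\ref{thm:sum} and \ref{thm:convex} are lattice counterparts of the work of Song
\cite{Song} and of Hua, Song and Tudose \cite{HST}, who wrote subgaussian vectors
as sums of Gaussian vectors and so solved Talagrand's convexity problem
\cite{Tal95}. Talagrand's discrete convexity problem, in which unions replace
sums, is a different question; see \cite{Li}. We take from \cite{HST} the
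reduction to Lipschitz images of a Gaussian vector. Song splits such an image
into two Gaussian vectors, whereas we need bounded summands. These are
constructed in Lemma \ref{lem:noise} and Proposition \ref{prop:split}.

Let $G$ denote a standard Gaussian vector in $\R^n$. Three known theorems will be
used. In the first two, $T\subset\R^n$ is finite and $L_0$ is a universal
constant.
\begin{itemize}
\item The Bernoulli theorem \cite[Theorem 1.1]{BL}: $T\subset T_1+T_2$ for finite
sets $T_1,T_2$ such that $\max_{t\in T_1}\sum_i|t_i|$ and
$\E\max_{t\in T_2}\lb t,G\rb$ are at most $L_0\E\max_{t\in T}\lb t,r\rb$.
\item Talagrand's comparison theorem \cite[Theorem 2.10.11]{Tal21}: if
$\E e^{\lb a,X\rb}\leq e^{|a|^2/2}$ for all $a$, then
$\E\max_{t\in T}\lb t,X\rb\leq L_0\E\max_{t\in T}\lb t,G\rb$.
\item Caffarelli's contraction theorem \cite[Theorem 11]{Caf}: a probability
measure with a log-concave density with respect to the law of $G$ is the law of
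$\Psi(G)$ for a $1$-Lipschitz map $\Psi:\R^n\to\R^n$.
\end{itemize}

The first lemma assembles known arguments. Its first half is Liu's tensorization
as used by van Handel \cite{vH}; more general convex order comparisons can be
found in \cite{BM}. Its second half is \cite[Proposition 3.3]{HST}. Let $Y$ have
the law of $G$ conditioned on $G\in[-1,1]^n$.

\begin{lemma}\label{lem:coupling}
There is a universal $c\in(0,1)$ such that every finitely valued $X$ satisfying
$S(c)$ can be coupled with $Y$ as follows. For each value $x$ of $X$, the law of
$(X-Y)/2$ given $X=x$ is that of $F_x(G)$, where $F_x:\R^n\to[-1,1]^n$ is
$1$-Lipschitz and $\E F_x(G)=0$.
\end{lemma}

\begin{proof}
By the first two theorems above there is a universal $L\geq1$ such that, in every
dimension and for every $Z$ satisfying $S(1)$,
\begin{equation}\label{eq:hom}
\E\max_{t\in T}\lb t,Z\rb\leq \E\max_{t\in T}\lb t,Lr\rb .
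\end{equation}
We claim that $\E\Phi(Z)\leq\E\Phi(Lr)$ for
$\Phi=\max_{k\leq m}(\lb t_k,\cdot\rb+c_k)$. Take independent copies
$Z^1,\dots,Z^N$ of $Z$. Sort the words $(k_1,\dots,k_N)\in\{1,\dots,m\}^N$ into at
most $(N+1)^m$ classes $\theta$ according to how often each letter occurs. On a
class, $\sum_lc_{k_l}$ has a constant value $c_\theta$. Hence
\[
\sum_{l\leq N}\Phi(Z^l)=\max_\theta\,(M_\theta+c_\theta),\qquad
M_\theta=\max_{(k_l)\in\theta}\sum_{l\leq N}\lb t_{k_l},Z^l\rb .
\]
By \eqref{eq:hom} in $\R^{nN}$ we have $\E M_\theta+c_\theta\leq N\E\Phi(Lr)$. The
bounded differences inequality gives
$\E\max_\theta(M_\theta-\E M_\theta)=O(\sqrt{N\log N})$. Dividing by $N$ and
letting $N\to\infty$ proves the claim.

Put $\kappa=\E|Y_1|$ and $c=\kappa/(2L)$. The conditional expectation of $Y$ given
the signs of its coordinates has the law of $\kappa r$. So the claim for $Z=X/c$
and Jensen's inequality give $\E\Phi(2X)\leq\E\Phi(Y)$ for all $\Phi$ as above.

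Let $X$ take the values $x_1,\dots,x_m$ with probabilities $p_k>0$. For affine
functions $f_1,\dots,f_m$ on $\R^n$ define
\[
J(f)=\E\log\sum_ke^{f_k(Y)}-\sum_kp_kf_k(x_k).
\]
Since $\E X=\E Y$, adding the same affine function to all $f_k$ does not change
$J$. On the subspace where $\sum_kp_kf_k=0$ we have $\Phi:=\max_kf_k\geq0$ and
\[
\sum_kp_kf_k(x_k)=\tfrac12\sum_kp_kf_k(2x_k)\leq\tfrac12\E\Phi(2X)\leq\tfrac12\E\Phi(Y).
\]
Thus $J(f)\geq\frac12\E\Phi(Y)$ there. This lower bound is continuous, positively
homogeneous, and positive for $f\neq0$. Therefore $J$ has a global minimum. At the
minimum the log-concave functions $\pi_k=e^{f_k}/\sum_je^{f_j}$ satisfy
$\E\pi_k(Y)=p_k$ and $\E Y\pi_k(Y)=p_kx_k$. Couple $X$ and $Y$ by
$\P(X=x_k\,|\,Y)=\pi_k(Y)$. By Caffarelli's theorem, $Y$ given $X=x_k$ has the law
of $\Psi_k(G)$ with $\Psi_k:\R^n\to[-1,1]^n$ $1$-Lipschitz, and its mean is $x_k$.
Take $F_{x_k}=(x_k-\Psi_k)/2$.
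\end{proof}

Next we split $F(G)$ into ten bounded pieces. We run a martingale which ends in a
multiple of $F(G)$ and share each increment among the pieces. The shares are
tangent to the level sets of a potential, which keeps the pieces bounded. An
auxiliary noise, also tangent and with sum zero over the pieces, cancels the
correlations between different coordinates of each piece.

Write $\one$ for a vector of ones and $e_j$ for the unit vectors. For
$y=(y(j))_{j\leq10}\in\R^{10}$ let
\[
V(y)=\sum_{j=1}^{10}\big(|y(j)|-\tfrac12\big)_+^2,\qquad
D=\big\{y\in[-1,1]^{10}:|\lb y,\one\rb|\leq\tfrac12\big\}.
\]

\begin{lemma}\label{lem:noise}
Let $y_1,\dots,y_n\in D$, $g_i=\nabla V(y_i)$ and
$H_i=\{\one,g_i\}^\perp\subset\R^{10}$. Let $\Gamma$ be a symmetric $n\times n$
matrix with $0\leq\Gamma\leq\eps I$. Then there are $\phi_i\in\R^{10}$ with
\[
|\phi_i|\leq1,\qquad\lb\phi_i,\one\rb=1,\qquad\lb\phi_i,g_i\rb=0,
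\]
and a centered Gaussian vector $(\zeta_1,\dots,\zeta_n)$ in
$H=H_1\times\dots\times H_n$, such that $\E|\zeta_i|^2\leq18000\,\eps$ and
\begin{equation}\label{eq:cancel}
\E\,\zeta_i(j)\zeta_k(j)=-\Gamma_{ik}\,\phi_i(j)\phi_k(j),\qquad i\neq k,\quad j\leq10 .
\end{equation}
The $\phi_i$ and the covariance of $\zeta$ can be taken Borel in
$(y_1,\dots,y_n,\Gamma)$.
\end{lemma}

\begin{proof}
Fix $i$ and order the indices so that $y_i(j_1)\leq\dots\leq y_i(j_{10})$. Then
also $g_i(j_1)\leq\dots\leq g_i(j_{10})$. We have $y_i(j_4)\leq\frac12$, since
otherwise $\lb y_i,\one\rb>\frac72-3=\frac12$. Similarly $y_i(j_7)\geq-\frac12$.
Hence $g_i(j_4)\leq0\leq g_i(j_7)$, and some convex combination $\phi_i$ of
$e_{j_4}$ and $e_{j_7}$ is orthogonal to $g_i$.

Consider the three disjoint pairs $P_i^m=\{j_m,j_{11-m}\}$, $m=1,2,3$. If
$j\in\{j_4,j_7\}$, then $g_i(j)$ lies between the two values of $g_i$ on $P_i^m$.
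So $e_j-e\in H_i$ for some convex combination $e$ of $e_{j_m}$ and $e_{j_{11-m}}$.
Put $h_i^{j,m}=\phi_i(j)(e_j-e)$, and put $h_i^{j,m}=0$ for the other $j$. In both
cases
\[
h_i^{j,m}\in H_i,\qquad|h_i^{j,m}|\leq\sqrt2,\qquad h_i^{j,m}(j)=\phi_i(j),\qquad
\operatorname{supp}h_i^{j,m}\subset\{j\}\cup P_i^m .
\]

Now let $j\leq10$, and let $P$ be one of the $45$ pairs in $\{1,\dots,10\}$. Put
$u_i^{j,P}=h_i^{j,1}$ if $P_i^1=P$, and $u_i^{j,P}=0$ otherwise. Put
$v_i^{j,P}=h_i^{j,m}$, where $m$ is the first index with $P_i^m\cap P=\emptyset$.
It exists because a pair cannot meet three disjoint pairs. For any $i,k$ the
supports of $u_i^{j,P}$ and $v_k^{j,P}$ have at most the point $j$ in common.
Therefore
\begin{equation}\label{eq:diag}
\sum_{j,P}u_i^{j,P}(l)\,v_k^{j,P}(l)=\phi_i(l)\phi_k(l),\qquad l\leq10 .
\end{equation}
Let $R$ be the operator on $(\R^{10})^n$ with blocks
\[
R_{ik}=\Gamma_{ik}\sum_{j,P}u_i^{j,P}\big(v_k^{j,P}\big)^{\mathsf T}.
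\]
Each of the $450$ terms of $R$ has the form $U\Gamma W^{\mathsf T}$, where
$U,W:\R^n\to H$ are block diagonal and of norm at most $\sqrt2$. So
$\|R\|\leq900\eps$ and $R=\Pi R\Pi$, where $\Pi$ is the orthogonal projection onto
$H$. Consequently
\[
\Sigma=900\,\eps\,\Pi-\tfrac12(R+R^{\mathsf T})
\]
satisfies $0\leq\Sigma\leq1800\,\eps\,\Pi$. Let $\zeta$ have covariance $\Sigma$.
Since $\Pi$ is block diagonal, \eqref{eq:cancel} follows from \eqref{eq:diag}.
Breaking all ties by a fixed rule makes the construction Borel.
\end{proof}

Call a random vector $b$ in $[-1,1]^n$ \emph{multiplicative} if
$\E\prod_{i\in I}b_i=0$ for every nonempty $I\subset\{1,\dots,n\}$.

\begin{proposition}\label{prop:split}
If $F:\R^n\to[-1,1]^n$ is $1$-Lipschitz and $\E F(G)=0$, then $F(G)/400$ is a sum
of ten multiplicative vectors.
\end{proposition}

\begin{proof}
Let $\delta=1/400$ and fix an integer $N$. Constants in $O(\cdot)$ do not depend
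on $N$. Write $G=N^{-1/2}(G_1+\dots+G_N)$ with independent standard Gaussian
$G_t$. Let $G'_1,\dots,G'_N$ be further independent standard Gaussian vectors in
$(\R^{10})^n$, and let $\mathcal F_t$ be generated by $G_l,G'_l$ for $l\leq t$.
Write $\E_t=\E(\,\cdot\,|\mathcal F_t)$, and put $a^t=\delta\,\E_tF(G)$ and
$d^t=a^{t+1}-a^t$. Given $\mathcal F_t$, the vector $d^t$ is a centered
$\delta N^{-1/2}$-Lipschitz function of $G_{t+1}$. Hence
$\E_t|d^t|^m=O(N^{-m/2})$ for each $m$. By the Gaussian Poincar\'e inequality its
conditional covariance satisfies $\Gamma^t\leq(\delta^2/N)I$.

We define an adapted process $y^t=(y_1^t,\dots,y_n^t)$ in $(\R^{10})^n$ by $y^0=0$
and $y^{t+1}=y^t+\Delta^t$. Let $\rho$ be the first time at which
$y^t\notin[-1,1]^{10n}$, with $\rho=\infty$ if there is none. For $t\geq\rho$ put
$\Delta^t=0$. For $t<\rho$ we have, by induction, $\lb y_i^t,\one\rb=a_i^t$, and so
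$y_i^t\in D$. Apply Lemma \ref{lem:noise} to $y^t$ and $\Gamma^t$ with
$\eps=\delta^2/N$, realize $\zeta$ as $\Sigma^{1/2}G'_{t+1}$, and put
\[
\Delta_i^t=d_i^t\,\phi_i+\zeta_i .
\]
Then $\lb\Delta_i^t,\one\rb=d_i^t$, which continues the induction. For all $t<N$ we
have $\E_t|\Delta^t|^m=O(N^{-m/2})$ and
\begin{gather}
\E_t\Delta^t=0,\qquad \E_t\,\Delta_i^t(j)\Delta_k^t(j)=0\quad(i\neq k),\label{eq:orth}\\
\lb\Delta_i^t,\nabla V(y_i^t)\rb=0,\qquad
\E_t|\Delta_i^t|^2\leq\frac{18001\,\delta^2}{N}\leq\frac1{8N}.\label{eq:tangent}
\end{gather}

The process is rarely stopped. Indeed,
$V(y+h)\leq V(y)+\lb\nabla V(y),h\rb+|h|^2$, so \eqref{eq:tangent} gives
\[
V(y_i^N)\leq\sum_{t<N}|\Delta_i^t|^2\leq\frac18+
\sum_{t<N}\big(|\Delta_i^t|^2-\E_t|\Delta_i^t|^2\big).
\]
The last sum has orthogonal terms, and its second moment is $O(1/N)$. If
$\rho\leq N$, then $V(y_i^N)>1/4$ for some $i$. Hence $\P(\rho\leq N)=O(1/N)$.

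Let $f(y)=\prod_{i\in I}y_i(j)$ with $I$ nonempty, and expand
$f(y^t+\Delta^t)-f(y^t)$ in powers of $\Delta^t$. By \eqref{eq:orth} the terms of
degree one and two have conditional mean zero. The others contribute
$O(N^{-3/2})$, because $y^t\in[-1,1]^{10n}$ for $t<\rho$. Thus
$\E f(y^N)=O(N^{-1/2})$.

Finally, $|y^N|\leq\sqrt{10n}+\max_t|\Delta^t|$, so every moment of $y^N$ is bounded
in $N$. Let $(G,y)$ be a subsequential limit in law of $(G,y^N)$. Almost surely
$y\in[-1,1]^{10n}$ and $\lb y_i,\one\rb=\delta F_i(G)$ for all $i$. Moreover
$\E f(y)=0$ for all $f$ as above. The ten vectors $(y_i(j))_{i\leq n}$ are as
required.
\end{proof}

Rounding errors will be absorbed by a simple observation.

\begin{lemma}\label{lem:product}
Suppose that, given a $\sigma$-algebra $\mathcal G$, the variables $Z_1,\dots,Z_n$
are independent and centered with values in $\{-m,-m+2,\dots,m\}$, where $m\geq1$.
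Then $Z$ is a sum of $m$ Rademacher vectors.
\end{lemma}

\begin{proof}
Independently for each $i$, choose $(r_i^1,\dots,r_i^m)$ uniformly among the sign
vectors with sum $Z_i$. Given $\mathcal G$ these rows are independent, and
$\E(r_i^j|\mathcal G)=\E(Z_i|\mathcal G)/m=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sum}]
Let $M=\lceil K/c\rceil\leq2K/c$. Apply Lemma \ref{lem:coupling} to $X/M$, and then
Proposition \ref{prop:split} conditionally on each value of $X$. The vector
$b^0=Y$ is multiplicative, and mixtures of multiplicative laws are multiplicative.
We obtain
\[
X=\sum_{j=0}^{10}m_jb^j,\qquad m_0=M,\quad m_1=\dots=m_{10}=800M,
\]
with multiplicative $b^j$. Let $m=\sum_jm_j=8001M$, and let $\mathcal G$ be
generated by the $b^j$. Given $\mathcal G$, choose independent signs $r_i^j$ with
means $b_i^j$. Then $\E\prod_{i\in I}r_i^j=\E\prod_{i\in I}b_i^j=0$ for nonempty
$I$, so each $r^j$ is a Rademacher vector.

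Given $\mathcal G$, the vector $Z=X-\sum_jm_jr^j$ has independent centered
coordinates. They are integers congruent to $q-m$ modulo $2$, and $|Z_i|\leq2m$.
If $q\geq3m$, then $Z$ is a sum of $q-m$ Rademacher vectors by Lemma
\ref{lem:product}, and $X$ is a sum of $q$ of them. So we may take $C_1=48006/c$.
\end{proof}

\begin{corollary}\label{cor:uniform}
There is a universal integer $q_0$ such that every random vector $X$ in $\R^n$
satisfying $S(1)$ is a sum of $q_0$ vectors which are uniform on $[-1,1]^n$.
\end{corollary}

\begin{proof}
Let $u$ be uniform on $[-1,1]^n$ and independent of $X$. Write $X+u=W+u'$ with
$W\in2\Z^n$ and $u'\in[-1,1)^n$. Then $u'$ is uniform as well, so $W$ satisfies
$S(3)$. Hence $W$ is a sum of $q$ Rademacher vectors for a fixed even $q\geq3C_1$.
A Rademacher vector $r$ is the sum of the uniform vectors $(r_iv_i)_i$ and
$(r_i(1-v_i))_i$, where $v$ is independent of $r$ and uniform on $[0,1]^n$. Take
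$q_0=2q+2$.
\end{proof}

Two standard facts connect $S(K)$ with seminorms. For a probability measure $\nu$
on the Euclidean unit ball of $\R^n$, define the Orlicz seminorm
\[
\|x\|_\nu=\inf\Big\{t>0:\int e^{\lb a,x\rb^2/t^2}\,d\nu(a)\leq2\Big\}.
\]

\begin{lemma}\label{lem:orlicz} \
\begin{enumerate}
\item For $0<p<\infty$ one has $\E\|r\|_\nu^p\leq c_p$, with $c_p$ depending only
on $p$.
\item If $X$ is a symmetric random vector in $[-1,1]^n$ and
$\E e^{\lb a,X\rb^2}\leq\Lambda$ for all $|a|\leq1$, then $X$ satisfies $S(K)$ with
$K^2=e\log(e\Lambda)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Comparison with Gaussian moments gives $\E e^{\lb a,r\rb^2/4}\leq\sqrt2$ for
$|a|\leq1$. If $\|r\|_\nu>t\geq2$, then
$\int e^{\lb a,r\rb^2/4}\,d\nu(a)>2^{t^2/4}$ by Jensen's inequality. So
$\P(\|r\|_\nu>t)\leq\sqrt2\cdot2^{-t^2/4}$.

(2) Let $|a|=1$ and $Z=\lb a,X\rb/\sqrt{\log(e\Lambda)}$. Jensen's inequality gives
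$\E e^{Z^2}\leq e$, so $\E Z^{2k}\leq e\,k!$. Since the odd moments vanish and
$(2k)!\geq2^k(k!)^2$, it follows that $\E e^{\lambda Z}\leq e^{e\lambda^2/2}$.
\end{proof}

The threshold $1/2$ enters through the next lemma, which takes the place of the
$L^0$-Khintchine inequality in \cite{Ver}. Its proof is a first passage argument
in the manner of Ottaviani's inequality. Let $A$ be as in Theorem
\ref{thm:convex}, and let $\ell(z)$ be the least number of elements of $A-A$ with
sum $z\in\Z^n$. In each coordinate direction $A$ contains both ends of some edge of
the cube. So $\ell(e_i)=1$, and $\ell$ is finite, even and subadditive.

\begin{lemma}\label{lem:L0}
If $2Z$ is a sum of $2q$ Rademacher vectors, then $\E\ell(Z)\leq24q$.
\end{lemma}

\begin{proof}
Let $\eta,\eta'$ be independent and uniform on $\{0,1\}^n$, and put
$W_k=\sum_{i\leq k}(\eta_i-\eta_i')e_i$. Then $W_n-W_k$ is the difference of $\eta$
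and $(\eta_1,\dots,\eta_k,\eta'_{k+1},\dots,\eta'_n)$. These two points are i.i.d.\
given $\eta_1,\dots,\eta_k$. By the Cauchy--Schwarz inequality both lie in $A$ with
probability at least $1/4$. So $\P(\ell(W_n-W_k)\leq1)\geq1/4$.

For an integer $t\geq1$ let $\rho$ be the first $k$ with $\ell(W_k)=t$. As
$\ell(W_k)$ changes by at most one in each step, $\ell(W_n)\geq t$ implies
$\rho\leq n$. By independence of the increments,
\[
\P\big(|\ell(W_n)-t|\leq1\big)\geq\sum_{k\leq n}\P(\rho=k)\,
\P\big(\ell(W_n-W_k)\leq1\big)\geq\tfrac14\P\big(\ell(W_n)\geq t\big).
\]
Summing over $t$ gives $\E\ell(\eta-\eta')\leq12$. If $\eta$ and $\eta''$ are uniform
but dependent, inserting an independent $\eta'$ gives $\E\ell(\eta-\eta'')\leq24$.
Half the sum of two Rademacher vectors $r^1,r^2$ is such a difference, with
$\eta=(\one+r^1)/2$ and $\eta''=(\one-r^2)/2$. The lemma follows by subadditivity.
\end{proof}

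The separation step below is modelled on the Gaussian case, see
\cite[Section 5]{HST}, where it is credited to Talagrand.

\begin{proof}[Proof of Theorem \ref{thm:convex}]
Let $\mathcal P$ be the set of pairs $(z,t)$ with $t\geq1$ an integer and
$z\in\Z^n\cap[-t,t]^n$. We first show that there is a universal $C_3$ such that
every finitely valued random element $(Z,T)$ of $\mathcal P$ satisfies
\begin{equation}\label{eq:pair}
\sup_{|a|\leq1}\E e^{\lb a,Z/T\rb^2}\leq3\ \Longrightarrow\
\E\big(\ell(Z)/T\big)\leq C_3 .
\end{equation}
Multiplying $Z$ by an independent sign, we may assume that $Z/T$ is symmetric.
Given $(Z,T)$, let $W_i$ be independent signs with means $Z_i/T$. By Lemma
\ref{lem:orlicz}(2) and Hoeffding's lemma, $W$ satisfies $S(3)$. Theorem
\ref{thm:sum} for $2W$ and Lemma \ref{lem:L0} bound $\E\ell(W)$ by a universal
constant. Given $(Z,T)$, the vector $2(Z-TW)$ is a sum of $4T$ Rademacher vectors
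by Lemma \ref{lem:product}. So the conditional mean of $\ell(Z-TW)$ is at most
$48T$. Since $\ell(Z)\leq T\ell(W)+\ell(Z-TW)$, we obtain \eqref{eq:pair}.

Let $\mathcal P'=\{(z,t)\in\mathcal P:\ell(z)>C_3t\}$. In the space of continuous
functions on the Euclidean unit ball, consider the convex hull of the functions
$a\mapsto e^{\lb a,z/t\rb^2}$ with $(z,t)\in\mathcal P'$. By \eqref{eq:pair} it is
disjoint from the open convex set $\{f:\max f<3\}$. The Hahn--Banach theorem gives
a probability measure $\nu$ with $\int e^{\lb a,z/t\rb^2}d\nu(a)\geq3$, and hence
$\|z\|_\nu>t$, for all $(z,t)\in\mathcal P'$.

Let $\|z\|_*=\max(\|z\|_\nu,\max_i|z_i|)$. For $z\in\Z^n\setminus\{0\}$ and
$t=\lceil\|z\|_*\rceil$ we have $(z,t)\in\mathcal P\setminus\mathcal P'$, so
$\ell(z)\leq C_3t\leq2C_3\|z\|_*$. By Lemma \ref{lem:orlicz}(1) the norm
$\|\cdot\|_A=2C_3\|\cdot\|_*$ has the required properties.
\end{proof}

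\begin{proof}[Proof of Theorem \ref{thm:main}]
Clearly each of (b) and (c) implies (a). By the Aoki--Rolewicz theorem we may
assume that in a quasi-Banach space $\|\cdot\|^s$ is subadditive for some
$0<s\leq\min(p,1)$. Then $\|\cdot\|_{p,w}^s$ is subadditive too.

Finite-dimensional normed spaces embed almost isometrically into $c_0$. So (a)
implies that, for all $n$ and all seminorms on $\R^n$,
\begin{equation}\label{eq:semi}
\E\,|w|^p\|r\|^p\leq C^p\,\E\|r\|^p .
\end{equation}
In particular $\E|w|^p\leq C^p$.

(a)$\Rightarrow$(d). This is a change of density argument in the spirit of Maurey
\cite{Mau}. Let $\mu=|w|^p\P$. For $a\in B$ and $0\leq h\in L^2(\mu)$ put
\[
I_a(h)=\int\exp\big(ph+\xi_a^2e^{-2h}\big)\,d\mu .
\]
The functional $I_a$ is convex, and it is lower semicontinuous by Fatou's lemma.
Let $\nu$ be a finitely supported probability measure on $B$, and take
$h=\log\max(1,\|r\|_\nu)$. By \eqref{eq:semi} and Lemma \ref{lem:orlicz}(1),
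\begin{equation}\label{eq:average}
\int I_a(h)\,d\nu(a)\leq2\int\max(1,\|r\|_\nu)^p\,d\mu\leq2(1+c_p)C^p=:\Lambda .
\end{equation}
Fix $a^1,\dots,a^m\in B$. The vectors of $\R^m$ which dominate
$(I_{a^l}(h))_{l\leq m}$ coordinatewise for some $h$ form a convex set. It meets
$(-\infty,2\Lambda)^m$, since otherwise a separating functional would give a $\nu$
which violates \eqref{eq:average}. Hence the sets
$\{h\geq0:I_a(h)\leq2\Lambda\}$, $a\in B$, have the finite intersection property.
They are convex, closed and bounded in $L^2(\mu)$, so they are weakly compact and
have a common point $h$. With $\sigma=e^h$ on $\{w\neq0\}$ and $\sigma=1$ elsewhere,
the supremum in \eqref{eq:crit} is at most $2\Lambda$.

(d)$\Rightarrow$(e). Let $\beta$ be the supremum in \eqref{eq:crit}, and let
$\alpha=\E|w\sigma|^p\in(0,\beta]$. Put $K^2=e\log(e\beta/\alpha)$ and
$\tau=r_0K\sigma$, where $r_0$ is an additional independent symmetric sign. Under
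$\Q$ the sequence $X_n=r_0r_n/\sigma$ is symmetric and bounded by one, and
$\E_\Q e^{\lb a,X\rb^2}\leq\beta/\alpha$ for $a\in B$. By Lemma
\ref{lem:orlicz}(2), each initial segment of $(r_n/\tau)_{n\geq1}$ satisfies $S(1)$
under $\Q$. Corollary \ref{cor:uniform} represents these segments. A weak limit
point of the joint laws, on a countable product of intervals, represents the whole
sequence. The $u^j$ can be realized as functions of $(r_n/\tau)_{n\geq1}$ and one
more independent uniform variable, and thus on an extension of $\O$. Note that
\begin{equation}\label{eq:tau}
\E|w\tau|^p=\alpha K^p\leq c_p'\,\beta ,
\end{equation}
where $c_p'=\sup_{x\geq1}x^{-1}(e\log(ex))^{p/2}$.

(e)$\Rightarrow$(b). An i.i.d.\ uniform sequence has the law of
$\sum_{k\geq1}2^{-k}r^k$, where the $r^k$ are independent Rademacher sequences.
Therefore
\[
\|\xi\|_{p,w}^s=\|w\tau\|_p^s\,\Big\|\sum_{j\leq q_0}\sum_nu_n^jx_n\Big\|_{L^p(\Q)}^s
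\leq\frac{q_0}{2^s-1}\,\|w\tau\|_p^s\,\|\xi\|_p^s .
\]
In a Banach space we may take $s=\min(p,1)$. Together with \eqref{eq:tau} and the
bound $2\Lambda$ above, this proves the assertion on the best constant in (a).

(a)$\Rightarrow$(c). Let $\xi=\sum_{i\leq n}r_ix_i$ be a Rademacher sum in a metric
abelian group, let $x$ be an element of the group, and let $t\geq0$. We claim that
\begin{equation}\label{eq:pointwise}
\P(\|x+\xi\|\leq t)>\tfrac12\ \Longrightarrow\
\|x+\xi\|\leq t\,\big(1+2C_2+\|r\|_A\big)
\end{equation}
for a norm on $\R^n$ with $\E\|r\|_A\leq C_2$. Put $f(\eta)=x+\sum_i(2\eta_i-1)x_i$,
and apply Theorem \ref{thm:convex} to $A=\{\eta\in\{0,1\}^n:\|f(\eta)\|\leq t\}$.
The homomorphism $z\mapsto\sum_i2z_ix_i$ is bounded by $2t$ on $A-A$. Hence
$\|f(\eta)-f(\eta')\|\leq2t\|\eta-\eta'\|_A$ for all $\eta,\eta'\in\{0,1\}^n$. By
Markov's inequality some $\eta'\in A$ has $\|2\eta'-\one\|_A\leq2C_2$. Taking
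$\eta=(\one+r)/2$ proves \eqref{eq:pointwise}.

By Kahane's inequality in normed spaces, each moment of $\|r\|_A$ is bounded by a
constant which depends only on its order. Now use \eqref{eq:pointwise} with $x=0$
and $t=3^{1/p}\|\xi\|_p$, and apply \eqref{eq:semi} to $\|\cdot\|_A$. This gives
(c), with the constant of (a) multiplied by a factor depending only on $p$.

It remains to treat \eqref{eq:lower}. Suppose first that $\P(w\neq0)>1/2$, and
choose $\eps>0$ with $\P(|w|\geq\eps)>1/2+\eps$. As in \cite{Ver}, Chebyshev's
inequality gives $\P(\|\xi\|\leq t)>1/2$ for $t=\eps^{-1-1/p}\|\xi\|_{p,w}$. So
\eqref{eq:pointwise} yields \eqref{eq:lower} in all metric abelian groups. In
particular no nonzero $\xi_a$ vanishes a.s.\ on $\{w\neq0\}$.

This last condition says that $\|\xi_a\|_{p,w}>0$ for $a\neq0$, and it is clearly
necessary for \eqref{eq:lower}. For sufficiency in quasi-Banach spaces we use the
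classical localization argument of Zygmund \cite[Chapter V]{Zyg}. Replacing $|w|^p$
by its conditional expectation, we may assume that $w$ is a nonnegative function
of $(r_n)_{n\geq1}$. By martingale convergence there are $\eps>0$, $N\geq1$ and an
atom $I$ of the $\sigma$-algebra generated by $r_1,\dots,r_N$ such that
$\P(w\geq\eps\,|\,I)\geq3/4$. Below, constants in $\lesssim$ depend only on $w$, $p$
and $s$.

Put $\lambda=\|\xi\|_{p,w}$ and write $\xi=\xi'+\xi''$, where $\xi'$ contains the
terms with $n\leq N$. On $I$ the sum $\xi'$ has a constant value $x$. For
$t>2^{(N+2)/p}\lambda/\eps$ we have
\[
\P(\|x+\xi''\|\leq t)=\P(\|\xi\|\leq t\,|\,I)
\geq\frac34-2^N\Big(\frac{\lambda}{\eps t}\Big)^p>\frac12 .
\]
So \eqref{eq:pointwise}, for the metric given by $\|\cdot\|^s$, shows that
$\|x+\xi''\|_p\lesssim\lambda$. By symmetry $\|\xi''\|_p\lesssim\lambda$, and hence
$\|\xi'\|_{p,\min(w,1)}\lesssim\lambda$. Thus
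$\|\sum_{n\leq N}h_nx_n\|\lesssim\lambda$ for every $h\in\{-1,1\}^N$ whose atom meets
$\{w\neq0\}$ in a set of positive probability. By the assumption these $h$ span
$\R^N$. Therefore $\|x_n\|\lesssim\lambda$ for $n\leq N$, and \eqref{eq:lower}
follows.
\end{proof}

\begin{remark}\label{rem:final} \
\begin{enumerate}
\item Take $\sigma^2=8(p+1)\log(e+|w|)$. Distinguishing whether or not
$|\xi_a|\leq\sigma$, one bounds the integrand in \eqref{eq:crit} by
$e|w\sigma|^p+|\xi_a|^pe^{\xi_a^2/8}$. So (a)--(e) hold whenever
$\E|w|^p\log^{p/2}(e+|w|)<\infty$. The criterion also admits very concentrated
weights. If $|w|^p$ is $2^m$ times the indicator of
$\{r_{2k-1}=r_{2k}\text{ for all }k\leq m\}$, then \eqref{eq:crit} holds with
$\sigma=3$, uniformly in $m$.

\item The scalar estimate does not imply (a). Let $p=2$, let $h_1,\dots,h_n$ be the
rows of a Hadamard matrix, and let $w_n^2$ be $2^n/n$ times the indicator of
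$\{r\in\{h_1,\dots,h_n\}\}$. Then $\|\xi_a\|_{2,w_n}=|a|$ for all $a$. However, the
norm $\max_l|\lb\cdot,h_l\rb|$ shows that the constant in (a) is at least of order
$\sqrt{n/\log n}$. A suitable infinite convex combination of the $w_n^2$ gives a
weight for which the scalar identity still holds and (a) fails.

\item In \cite{Ver} the upper estimate comes from H\"older's inequality. This step
can be reversed. Let $p<p_1<\infty$ and $1/p=1/p_1+1/p_2$. If $w$ satisfies (d), then
$|w|=w_1w_2$ with $w_1=|w\sigma|^{p/p_1}/\sigma$ and $w_2=|w\sigma|^{p/p_2}$. Here
$w_1$ satisfies (d) with exponent $p_1$, and $w_2\in L^{p_2}$.

\item Assertions (a), (b), (d) and (e) remain equivalent if the $r_n$ and the
$u_n^j$ are replaced by standard Gaussian variables. The proof is the same, with
the theorem of \cite{HST} that a centered $1$-subgaussian vector is a sum of a
universal number of standard Gaussian vectors in place of Corollary
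\ref{cor:uniform}.
\end{enumerate}
\end{remark}

\end{document}
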